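\documentclass{ifacconf}

\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\rmd}{{\rm d}}
\newcommand{\calN}{{\mathcal N}}
\newcommand{\calC}{{\mathcal C}}
\newcommand{\calG}{{\mathcal G}}
\newcommand{\calT}{{\mathcal T}}
\newcommand{\calX}{{\mathcal X}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\lip}{\mathrm{lip}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}

\begin{document}
\begin{frontmatter}

\title{Exponential Query Lower Bounds for Optimal Transport and Unbalanced
Density Control with Nearly Gaussian References}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Unbalanced optimal transport (UOT) and unbalanced density control (UDC) reduce
to small convex programs when the reference measures are Gaussian. We show that
this tractability is lost after a very small black-box truncation. Fix
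$\kappa\ge1$, and let the two references be the standard Gaussian measure on
$\R^d$ restricted to two sets of measure at least $1-d^{-\kappa}$, given by
membership queries. For large $d$, any randomized algorithm that approximates
the optimal cost within a factor $d^{\kappa}$, plus an additive error
$d^{-C\kappa}$, needs more than $2^{d/300}$ queries. Here $C$ is an absolute
constant. The bound holds for the squared Wasserstein distance and for every
marginal penalty that dominates $d^{-\kappa}$ times the squared Hellinger
distance. It also holds for a class of smooth positive densities with derivative
queries. For each discrete-time linear system with invertible state matrix and
reachability Gramian, the same bound applies to the UDC value and to running a
near-optimal controller, with Gaussians adapted to the system.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{section:intro}

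Unbalanced optimal transport (UOT) replaces the marginal constraints of optimal
transport by divergence penalties \citep{LMS}. \cite{NGKa,NGKb} introduced its
counterpart for discrete-time linear systems, unbalanced density control (UDC).
For Gaussian references and Kullback--Leibler (KL) penalties, they reduced both
problems to convex programs of size polynomial in the state dimension $d$; see
\cite{YZ} for a closed form of the static problem. They left open the extension
to non-Gaussian references and to other divergences. Methods for Gaussian
mixtures scale well with $d$, but optimize over restricted families of policies
\citep{BB,RLT}.

The mildest test of a general extension is a Gaussian measure from which a tiny
set has been removed, for instance by a state constraint. If membership in the
set can be tested, then Monte Carlo methods sample such a measure and estimate
its mass and moments with polynomially many tests. We prove that optimal
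transport between two such measures needs exponentially many tests, even at
inverse-polynomial accuracy and with a polynomial approximation factor.

Known lower bounds do not address this situation. Those of \cite{NWR} concern
algorithms that see samples or statistical queries and cannot evaluate the
densities. The \#P-hardness theorem of \cite{TSK} concerns exponentially small
errors. Hiding a set of exponentially small measure does not help here, because
such a set has a negligible effect on the Wasserstein distance. On the positive
side, \cite{BEMN} use membership queries to transport a Gaussian to a truncated
Gaussian in polynomial time, at the cost given by Talagrand's inequality. They
ask when a small or optimal cost can be achieved in polynomial time. Our result
shows that the optimal cost cannot be approached when both measures are
truncated.

\noindent\textbf{Contributions:} For each fixed $\kappa\ge1$ and all large $d$,
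we prove the following.
\begin{itemize}
\item For standard Gaussians with at most $d^{-\kappa}$ of their mass removed,
approximating the UOT value within a factor $d^\kappa$ and an additive error
$d^{-C\kappa}$ takes more than $2^{d/300}$ queries. So does sampling a plan of
that quality. This covers balanced transport and all divergences that dominate
the squared Hellinger distance, with any weight $\gamma\ge d^{-\kappa}$
(Theorem~\ref{thm:uot}).
\item The bound persists for smooth positive references whose log-densities
relative to the Gaussian have polynomially bounded gradients and Hessians
(Corollary~\ref{cor:smooth}).
\item The bound transfers to UDC for every linear system with invertible state
matrix and Gramian, with suitably chosen Gaussians
(Theorem~\ref{thm:udc}).
\end{itemize}

The proof constructs two random graphs with very different transport costs,
shows that exploring them does not reveal which is which, and embeds them in
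Gaussian space. The closest earlier work is the lower bound of \cite{BRR} for
local algorithms for maximum matching. From it we take the idea of hiding a long
chain of rare, useful edges among frequent edges that erase information. Our
graphs and their analysis are different: they give a polynomial gap in transport
cost, and we bound a likelihood ratio uniformly over all explored forests. The
embedding uses coordinate-by-coordinate routing, as in \cite{VB}.

\section{Preliminary}\label{section:prelim}

We write $\calN$ for the standard Gaussian measure on $\R^d$, $\Phi$ for the
one-dimensional Gaussian distribution function, and $|\mu|$ for the mass of a
finite nonnegative measure $\mu$. If $\mu,\nu$ have densities $f,g$ with respect
to a common measure, then
\begin{align*}
\KL{\mu}{\nu}&:=\int\Big(f\log\frac fg-f+g\Big),\\
\Hel^2(\mu,\nu)&:=\int(\sqrt f-\sqrt g)^2 .
\end{align*}
A divergence $D$ is \emph{admissible} if $D(\mu\|\mu)=0$ and $D\ge\Hel^2$.
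Examples are the KL divergence in either order, the $\chi^2$ divergence, the
total variation norm, and the equality constraint, which is $+\infty$ whenever
$\mu\ne\nu$. If $|\mu|=|\nu|$, then $W_2^2(\mu,\nu)$ is the least value of
$\int\|x-y\|^2\rmd\pi$ over couplings $\pi$ of $\mu$ and $\nu$.

Let $H_t$ be the semigroup generated by the Laplacian on the unit sphere $S^2$,
with its uniform probability measure. Let $z:S^2\to[-1,1]$ be the height
function. Then $\|\nabla z\|\le1$, $\int z=0$, $\int z^2=1/3$, and
$H_tz=e^{-2t}z$. For $t\le1/2$ the kernel of $H_t$ is symmetric and bounded by
\begin{equation}\label{eq:kernel}
\sum_{k\ge0}(2k+1)e^{-k(k+1)t}\le 2/t .
\end{equation}
Since $S^2$ has Ricci curvature one, every smooth $f$ satisfies
\begin{equation}\label{eq:gradient}
\begin{aligned}
\|\nabla H_tf\|&\le e^{-t}H_t\|\nabla f\|,\\
\|\nabla H_tf\|&\le t^{-1/2}\sup|f| .
\end{aligned}
\end{equation}
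These follow from the strong gradient bound and the reverse local Poincar\'e
inequality; see \citet[Chapters 3 and 4]{BGL}.

\section{Problem Setup}\label{section:problem}

\subsection{Unbalanced Optimal Transport Problem}

Given references $\alpha,\beta$, an admissible divergence $D$ and $\gamma>0$,
let $J^*$ be the infimum of
\begin{equation}\label{eq:uot}
\begin{aligned}
J(\pi):={}&\int\|x-y\|^2\,\rmd\pi(x,y)\\
&+\gamma D(\pi_1\|\alpha)+\gamma D(\pi_2\|\beta)
\end{aligned}
\end{equation}
over finite nonnegative measures $\pi$ on $\R^d\times\R^d$ with marginals
$\pi_1,\pi_2$. The equality constraint gives $J^*=W_2^2(\alpha,\beta)$.

Let $\calT(\delta)$ be the class of pairs of truncated Gaussians
\[
\alpha=\calN|_{S_\alpha},\quad \beta=\calN|_{S_\beta},\quad
|\alpha|=|\beta|\ge1-\delta ,
\]
where $S_\alpha,S_\beta$ are Borel sets. A \emph{query} at a point returns the
densities of $\alpha$ and $\beta$ there. Algorithms may be randomized and
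adaptive, and computation between queries is free. They can obtain exact samples
of the normalized references by rejection, using at most $1/(1-\delta)$ queries
per sample on average.

A \emph{$q$-query sampler} first executes a set-up phase with at most $q$
queries. After that it can be run repeatedly. Each run makes at most $q$ queries
and outputs a pair $(x,y)$. Given the set-up, the outputs are independent and
identically distributed.

\subsection{Unbalanced Density Control Problem}

For the system $x_{k+1}=Ax_k+Bu_k$ on $\R^d$, the UDC problem of \cite{NGKa} is
to minimize
\begin{equation}\label{eq:udc}
\begin{aligned}
&\sum_{k=1}^{T-1}\iint\|u\|^2\,U_k(\rmd u|x)\,\pi_k(\rmd x)\\
&\qquad+\gamma\KL{\pi_1}{\alpha}+\gamma\KL{\pi_T}{\beta}
\end{aligned}
\end{equation}
over the initial measure $\pi_1$ and the randomized feedback laws $U_k$. Here
$\pi_k$ is the measure of the state at time $k$.

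\section{Query Lower Bound for UOT}\label{section:uot}

Fix $\kappa\ge1$. All estimates in this section hold for $d$ sufficiently large
in terms of $\kappa$. The symbol $o(1)$ refers to $d\to\infty$, and ``with high
probability'' means with probability $1-o(1)$. Set
\begin{gather*}
Q=\lceil d^\kappa\rceil,\quad m=d-2,\quad n=\lfloor m/61\rfloor,\quad N=Q^m,\\
K=Q^{20},\quad t=K^{-3},\quad a=t^{18},\quad \Delta=K^2/a,\\
\Lambda=\Delta^3,\quad L=K\Lambda,\quad R=2L^3,\quad \eta=L^{-2},\\
w=\frac1{2m},\quad h=\frac{1-w}{RQ},\quad \theta=\eta^2h^4(1-w)^{2m}.
\end{gather*}
Note that $m,n\le Q$ and $(1-w)^m\ge1/2$. Except for $N$, all these numbers and
their reciprocals are bounded by an absolute power of $Q$.

\subsection{Two random graphs}

A \emph{type} is a point $x=(x_1,\dots,x_n)$ of $\calX=(S^2)^n$, which carries
the uniform probability measure. Put $z_j(x)=z(x_j)$ and $H=H_t^{\otimes n}$.
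For $b\in\{0,1\}$ define the following operators on functions on $\calX$.
\begin{itemize}
\item For $j<n$, $V_j$ exchanges the variables $x_j$ and $x_{j+1}$, and $E_j$
averages over both of them.
\item $V_n$ is the identity if $b=0$. It averages over $x_n$ if $b=1$.
\end{itemize}
These are self-adjoint Markov operators that commute with $H$. Let
\begin{equation}\label{eq:P}
P_b=\Big(a_0I+a\sum_{j=1}^nV_j+at\sum_{j=1}^{n-1}E_j\Big)H,
\end{equation}
where $a_0\ge1/2$ makes the coefficients sum to one. The kernel $k_b$ of $P_b$
is symmetric, integrates to one in each variable, and is at most $(2/t)^n$.

The bipartite graph $\mathsf G_b$ has $N$ left and $N$ right vertices. Each
vertex $u$ independently receives a uniform type $x^u$ and a \emph{label}
$\xi_u\in\{\pm1\}$, with
\[
\Pr(\xi_u=\pm1\mid x^u)=\ell_{\pm1}(x^u):=\tfrac12\pm\tfrac14z_1(x^u).
\]
Given the types and labels, each left--right pair $uv$ is independently an edge
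with probability $p\,k_b(x^u,x^v)$, where $p=\Delta/N$. Since
$N\ge Q^{61n}\ge(4/t)^n$, this probability is at most
\begin{equation}\label{eq:zeta}
\zeta:=\Delta2^{-n}=o(1).
\end{equation}
Because $k_b$ integrates to one, any two distinct pairs are both edges with
probability $p^2$.

For the analysis, assign each edge to one summand of \eqref{eq:P}, with
probability proportional to that summand's contribution to $k_b(x^u,x^v)$. The
edge is \emph{plain}, a \emph{$j$-edge}, or a \emph{reset edge} if the summand
contains $I$, $V_j$, or some $E_j$, respectively. Types and edge kinds are
hidden from the algorithm.

The labels will be sources and sinks of mass, and they are correlated with the
first coordinate of the type. In $\mathsf G_1$, a path of $n$ edges can move
this coordinate to the last position and erase it. In $\mathsf G_0$, almost
every edge nearly conserves $\sum_jz_j$, so sources and sinks are far apart on
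average.

\subsection{Indistinguishability of the graphs}

For a smooth $F>0$ on $\calX$, let $\osc_j(F)$ be the supremum of
$\log(F(x)/F(x'))$ over $x,x'$ that differ only in coordinate $j$. Let
$\lip_j(F)=\sup\|\nabla_j\log F\|$. Then $\osc_j\le\pi\,\lip_j$. Both quantities
are subadditive under products. For a positive linear combination, each is at
most the largest of its values on the terms.

For $M>0$ put $s_j=2^{-j}M$, and define $s_*\ge1$ by $e^{\pi s_*}=5t^{-3}$. Let
$\calC(M)$ be the class of $F$ such that, for all $j$,
\[
\osc_j(F)\le\pi s_j,\qquad \lip_j(F)\le s_j\ \text{ if }s_j\le s_* .
\]
We have $\calC(M)\,\calC(M')\subset\calC(M+M')$ and $\ell_{\pm1}\in\calC(2)$.
The next proposition is the main step.

\begin{prop}[Invariance]\label{prop:invariance}
Both $P_0$ and $P_1$ map $\calC(M)$ into itself, for every $M>0$.
\end{prop}

\begin{pf}
Let $F\in\calC(M)$ and $G=HF$. Averaging does not increase oscillation, so
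$\osc_i(G)\le\pi s_i$ for all $i$. By \eqref{eq:gradient},
\begin{equation}\label{eq:lipG}
\lip_i(G)\le
\begin{cases}
e^{-t}s_i&\text{if }s_i\le s_*,\\
t^{-1/2}e^{\pi s_i}&\text{always.}
\end{cases}
\end{equation}
Fix $j$ and write $s=s_j$. Consider any term of $P_bF$ other than $aV_{j-1}G$.
It depends on $x_j$ through argument $j$ or $j+1$ of $G$, or not at all. Hence
it has $\osc_j\le\pi s$, and it has $\lip_j\le e^{-t}s$ if $s\le s_*$. This
settles $j=1$. Let $j\ge2$.

\emph{Case $s>s_*$.} Applying \eqref{eq:kernel} in coordinates $j-1$ and $j$
gives $V_{j-1}G\le4t^{-2}E_{j-1}G$. The function $E_{j-1}G$ does not depend on
$x_j$. Therefore
\[
\osc_j\big(aV_{j-1}G+atE_{j-1}G\big)\le\log(1+4t^{-3})\le\pi s_* .
\]
It follows that $\osc_j(P_bF)\le\pi s$.

\emph{Case $s\le s_*$.} The oscillation bounds in coordinates $j-1$ and $j$ give
$V_{j-1}G\le e^{3\pi s_*}G$. Moreover,
\[
\lip_{j-1}(G)\le2s\,t^{-1/2}e^{2\pi s_*}.
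\]
This follows from the first line of \eqref{eq:lipG} if $2s\le s_*$, and from the
second if $2s>s_*\ge1$. Since $G\le2P_bF$, we obtain
\begin{align*}
\frac{\|\nabla_jP_bF\|}{P_bF}
&\le s\big(e^{-t}+4at^{-1/2}e^{5\pi s_*}\big)\\
&=s\big(e^{-t}+12500\,t^{5/2}\big)\le s .
\end{align*}
This also gives $\osc_j(P_bF)\le\pi s$. \qed
\end{pf}

For a forest with labelled vertices, define
\[
Z_b=\int\prod_u\ell_{\xi_u}(x^u)\prod_{uv}k_b(x^u,x^v)\prod_u\rmd x^u ,
\]
where $u$ runs over its vertices and $uv$ over its edges.

\begin{prop}[Likelihood of a forest]\label{prop:forest}
Every labelled forest with at most $\nu$ vertices satisfies
\[
|\log(Z_1/Z_0)|\le2\pi\nu^22^{-n}.
\]
\end{prop}

\begin{pf}
Allow each edge to carry either $k_0$ or $k_1$. Integrating out all non-root
types of a rooted tree with $r$ vertices leaves a function of the root type. By
induction and Proposition~\ref{prop:invariance}, this function lies in
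$\calC(2r)$.

Now single out an edge carrying $k_b$. The full integral has the form
$\int F'\,P_bF$, where $F'>0$ and $F\in\calC(2r)$ for some $r\le\nu$. The
functions $P_0F$ and $P_1F$ differ only in the term $aV_nHF$, and
$\osc_n(HF)\le2\pi\nu2^{-n}$. Changing the kernel on this edge therefore changes
the logarithm of the integral by at most $2\pi\nu2^{-n}$. There are fewer than
$\nu$ edges. \qed
\end{pf}

\begin{prop}[Indistinguishability]\label{prop:graph}
Suppose an adaptive algorithm tests at most $2^{n/4}N$ pairs for adjacency and
requests at most $2^{n/4}$ labels. The laws of its output on $\mathsf G_0$ and
$\mathsf G_1$ are at total variation distance $o(1)$.
\end{prop}

\begin{pf}
We may assume that the algorithm is deterministic and never repeats a test.
Whenever it finds an edge, we reveal the labels of both endpoints for free. Call
a vertex \emph{marked} once its label has been revealed, and put $\nu=2^{n/3}$.
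A transcript is \emph{regular} if at most $\nu$ vertices are marked and no edge
is found between two previously marked vertices. The marked vertices and found
edges then form a labelled forest.

Consider a regular transcript with $e$ edges and a set $\mathcal U$ of pairs
found to be non-edges. Put
\[
I_b=p^e(1-p)^{|\mathcal U|}Z_b .
\]
Condition on the types of the marked vertices. A pair with an unmarked endpoint
has $\E k_b=1$, and there are at most $\nu^2$ other pairs. We have
$\log(1-y)\ge-(1+\zeta)y$ for $0\le y\le\zeta$. Jensen's inequality and
\eqref{eq:zeta} therefore give
\begin{align*}
\E\prod_{uv\in\mathcal U}(1-pk_b)
&\ge\exp\big(-(1+\zeta)(p|\mathcal U|+\nu^2\zeta)\big)\\
&\ge(1-p)^{|\mathcal U|}\exp\big(-\zeta\Delta2^{n/4}-2\zeta\nu^2\big).
\end{align*}
The last exponential is $1-o(1)$. Thus the transcript has probability at least
$(1-o(1))I_b$ under $\mathsf G_b$. By Proposition~\ref{prop:forest}, it has
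probability at least $(1-o(1))I_0$ under both graphs, uniformly over regular
transcripts.

It remains to show that the numbers $I_0$ sum to $1-o(1)$. Answer each test
independently by ``edge'' with probability $p$. Give each newly marked vertex a
type drawn by $k_0$ from its marked neighbour, or uniformly if it has none. If
both endpoints of an edge are new, treat them one after the other. Draw labels
from $\ell_{\pm1}$, and abort as soon as the transcript ceases to be regular.

In this experiment a regular transcript has probability exactly $I_0$. The
expected number of marked vertices is at most $2^{n/4}(1+2\Delta)=o(\nu)$. Before
abortion, at most $\nu^2$ tests concern two marked vertices, and $\nu^2p=o(1)$.
Hence the experiment aborts with probability $o(1)$. \qed
\end{pf}

\subsection{Embedding into Gaussian space}

Identify the vertices on each side with $\{0,\dots,Q-1\}^m$. The \emph{route} of
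a left--right pair $uv$ is the lattice path from $u$ to $v$ that corrects
coordinates $1,\dots,m$ in this order, each monotonically. It contains at most
$mQ$ lattice points. Parametrize it by a $3mQ$-Lipschitz map
$\Gamma_{uv}:[0,1]\to\R^m$ that equals $u$ on $[0,1/3]$ and $v$ on $[2/3,1]$.

Passing through a given lattice point at stage $i$ fixes $m-1$ of the $2m$
coordinates of $(u,v)$. Hence
\begin{equation}\label{eq:routes}
\text{at most $mQN$ routes contain a given lattice point.}
\end{equation}
Give each pair an independent uniform \emph{lane} in $\{1,\dots,\Lambda\}$. An
edge \emph{collides} if its route meets the route of another edge in the same
lane. By \eqref{eq:routes},
\begin{equation}\label{eq:collisions}
\E\,\#\{\text{colliding edges}\}\le N^3(mQ)^2p^2/\Lambda\le Nt .
\end{equation}

The \emph{piece} with corner $c\in\R^m$, site $s\in\R^2$ and weight $\omega$ is
\[
\big(c+[0,1-w]^m\big)\times\big(s+[0,\eta\sqrt\omega\,]^2\big)\subset\R^d .
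\]
Its volume is $\omega v_0$, where $v_0=\eta^2(1-w)^m$. We call the first factor
its \emph{box} and $s_2$ its \emph{height}. The graph determines the following
pieces, where $\sigma=0$ for left vertices and $\sigma=1$ for right vertices.
\begin{itemize}
\item A vertex $u$ has a \emph{terminal}, with corner $u$, site $(0,\sigma)$ and
weight $1$.
\item It also has a \emph{column} of pieces with corner $u$, sites
$(k/L,\sigma)$ for $1\le k\le L\Lambda$, and weight $10n$. The piece with $k=1$
is its \emph{hub}.
\item An edge $uv$ in lane $\lambda$ has pieces with corners $\Gamma_{uv}(j/K)$,
sites $(\lambda,j/K)$ for $1\le j<K$, and weight $2/K^2$.
\end{itemize}
Distinct sites are at least $1/L$ apart, and all squares have diameter at most
$1/(8L)$. Disjoint lattice paths are at $\ell^\infty$-distance at least one, so
their boxes are at least $w$ apart. In particular, only pieces of colliding
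edges can overlap.

Repeat this configuration in $R^m$ \emph{tiles}, translating all corners by $Qi$
for $i\in\{0,\dots,R-1\}^m$. A tile is even or odd according to $i_1$. The
\emph{twin} of the even tile $i$ is the tile $i+e_1$. The \emph{background} is
the set $\{x\in\R^d:x_d\notin[-1,3]\}$.

Define sets $\widetilde S_\alpha,\widetilde S_\beta$ as follows. Both contain
the background, all columns and all edge pieces. In even tiles, a terminal
belongs to $\widetilde S_\alpha$ if its label is $+1$ and to
$\widetilde S_\beta$ if its label is $-1$. In odd tiles this rule is reversed.

Finally, let $\Xi(y)=\big((\Phi(y_i)-w/2)/h\big)_{i\le d}$ and
\[
\alpha=\calN|_{\Xi^{-1}\widetilde S_\alpha},\qquad
\beta=\calN|_{\Xi^{-1}\widetilde S_\beta}.
\]
The map $\Xi$ sends $\calN$ to $h^d$ times Lebesgue measure on a cube containing
$[-1,RQ+1]^d$. We have $\Phi'\le1/2$ and
$\Phi'\ge\sqrt{2/\pi}\min(\Phi,1-\Phi)$. Consequently
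\begin{equation}\label{eq:bilip}
2h\|\Xi y-\Xi y'\|\le\|y-y'\|\le6mh\|\Xi y-\Xi y'\| .
\end{equation}
The left inequality always holds, and the right one holds when
$\Xi y,\Xi y'\in[-1,RQ+1]^d$.

Twin tiles ensure that $|\alpha|=|\beta|$. The background has Gaussian measure
$1-4h$. Hence $(\alpha,\beta)\in\calT(d^{-\kappa})$ for every graph. We also
record that
\begin{equation}\label{eq:theta}
\theta=R^mNv_0h^{d+2}.
\end{equation}

\begin{prop}[Indistinguishable references]\label{prop:refs}
Let an algorithm make at most $2^{d/250}$ queries. The laws of its output on the
references built from $\mathsf G_0$ and $\mathsf G_1$ are at total variation
distance $o(1)$. This remains true if a query at $y$ reveals
$\widetilde S_\alpha$ and $\widetilde S_\beta$ in the ball of radius $w/4$
around $\Xi y$.
\end{prop}

\begin{pf}
Let $x=\Xi y$ and $c_i=\lfloor x_i+w/2\rfloor$ for $i\le m$. Suppose that a
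piece meets the ball. Each integer coordinate of its corner must equal the
corresponding $c_i$. The corner has at most one non-integer coordinate, and in
that coordinate $c_i$ is one of the two adjacent integers. Thus the piece
belongs to a vertex located at $c$, or to an edge whose route contains $c$,
after translation to the base tile.

The lanes are independent of the graph and can be drawn in advance. By
\eqref{eq:routes}, a query can be answered with $mQN$ adjacency tests and two
label requests. Since $mQ\,2^{d/250}\le2^{n/4}$, Proposition~\ref{prop:graph}
applies. \qed
\end{pf}

\subsection{Separation of the optimal costs}

\begin{prop}[Upper bound]\label{prop:upper}
Every graph gives $W_2^2(\alpha,\beta)\le\theta Q^5$. With high probability,
$\mathsf G_1$ gives $W_2^2(\alpha,\beta)\le\theta Q^{-11}$.
\end{prop}

\begin{pf}
\emph{Step 1: from flows to couplings.} Consider a flow on directed links
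between pairwise disjoint pieces. Suppose that each terminal in
$\widetilde S_\alpha$ only sends, and each terminal in $\widetilde S_\beta$ only
receives, exactly one unit. Suppose also that at every other piece the inflow
equals the outflow and is at most the weight.

For a link with flux $f$, move volume $fv_0$, spread uniformly over the first
piece, to the second piece by the increasing coordinatewise affine map. Leave
all remaining mass in place. This couples $\alpha$ and $\beta$.

Define the length of a link as the distance between the two (corner, site)
pairs. The displacement along the link is at most twice its length. Suppose that
the sum of flux times squared length is at most $NX$ per tile on average. Then
\eqref{eq:bilip} and \eqref{eq:theta} give
\begin{equation}\label{eq:flowcost}
W_2^2(\alpha,\beta)\le144m^2\theta X\le\theta Q^3X .
\end{equation}
Linking each terminal to its copy in the twin tile gives $X=Q^2$. This proves
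the first claim.

\emph{Step 2: a flow on $\mathsf G_1$.} Put $\chi_1(u)=\xi_u$ and
\[
\chi_j(u)=\tfrac12e^{-2t(j-1)}z_j(x^u)\quad(2\le j\le n),\qquad\chi_{n+1}=0 .
\]
On a $j$-edge, let the signed flux from $u$ to $v$ be
\[
f(u,v)=\big(\chi_j(u)-\chi_j(v)\big)/K^2 .
\]
Set $f=0$ on all other pairs. Then $|f|\le2/K^2$.

Condition on $(x^u,\xi_u)$. The variables $f(u,v)$ are independent as $v$
varies. The expected number of $j$-edges at $u$ is $a\Delta=K^2$. Given that
$uv$ is a $j$-edge, the mean of $\chi_j(v)$ is $\chi_{j+1}(u)$. Indeed,
$\E[\xi_v|x^v]=z_1(x^v)/2$, $V_jHz_j=e^{-2t}z_{j+1}$ for $j<n$, and $V_nHz_n=0$
because $b=1$. Hence $\sum_vf(u,v)$ has conditional mean
\[
\sum_{j=1}^n\big(\chi_j(u)-\chi_{j+1}(u)\big)=\xi_u
\]
and conditional variance at most $4n/K^2$.

Now set $f=0$ on colliding edges, and let $r_u=\xi_u-\sum_vf(u,v)$ for this
modified flux. The variance bound and \eqref{eq:collisions} give
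$\E\sum_u|r_u|\le5N\sqrt n/K$. Thus $\sum_u|r_u|\le NQ/K$ with high probability.

The total number of $j$-edges at a vertex, over $1\le j\le n$, is binomial with
mean $nK^2$. By the Chernoff bound it is at most $2nK^2$ at every vertex, except
with probability $2Ne^{-nK^2/3}=o(1)$. On this event $\sum_v|f(u,v)|\le4n$ for
all $u$.

\emph{Step 3: the flow on pieces.} In an even tile, send signed flux $\xi_u$
from the terminal of $u$ to its hub. Send $f(u,v)$ from the hub of $u$ along its
column to the lane of $uv$, through the successive pieces of the edge, and along
the column of $v$ to its hub. Reverse all these fluxes in the twin tile, and
send $r_u$ from the hub of $u$ to its copy there.

Flow is conserved. The load on a column piece is at most $1+4n+|r_u|\le10n$, and
the load on an edge piece is at most $2/K^2$. One unit of edge flux costs at
most
\[
\frac{2\Lambda}{L}+\frac{1+9m^2Q^2}{K}\le\frac{12m^2Q^2}{K}.
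\]
The total edge flux in a tile is at most $4nN$. We may therefore take
\[
X=\frac2{L^2}+\frac{48nm^2Q^2}{K}+\frac{Q^3}{K}\le Q^{-14}
\]
in \eqref{eq:flowcost}. \qed
\end{pf}

\begin{prop}[Lower bound]\label{prop:lower}
With high probability, the references built from $\mathsf G_0$ satisfy, for
every plan $\pi$,
\begin{equation}\label{eq:lower}
\begin{aligned}
&\int\min(\|x-y\|^2,1)\,\rmd\pi\\
&\quad+\frac{\Hel^2(\pi_1,\alpha)+\Hel^2(\pi_2,\beta)}{L}\ \ge\ \theta Q^{-5}.
\end{aligned}
\end{equation}
\end{prop}

\begin{pf}
\emph{Step 1: a nearly conserved quantity.} Let $Y=\sum_jz_j$ and $Y_u=Y(x^u)$.
The $2N$ variables $\xi_uY_u$ are independent, are bounded by $n$, and have mean
$1/6$. Thus, with high probability,
\begin{equation}\label{eq:corr}
\sum_u\xi_uY_u\ge N/4 .
\end{equation}

Call an edge \emph{bad} if it collides or if $|Y_u-Y_v|>1/K$. The expected
number of reset edges is at most $N\Delta nat=Nn/K$. Since $b=0$, every $V_j$
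preserves $Y$. On an edge of any other kind, $Y_v-Y_u$ is therefore distributed
as the increment of $Y$ along the heat diffusion on $\calX$ during time $t$.

This increment is the sum of a drift of size at most $2nt\le1/(2K)$ and a
continuous martingale with quadratic variation at most $2nt$. It exceeds $1/K$
in absolute value with probability at most $2e^{-K/(16n)}$. Together with
\eqref{eq:collisions}, this shows that the expected number of bad edges is
$o(N)$. With high probability there are at most $N$ of them.

\emph{Step 2: dual potentials.} Call a piece \emph{good} unless it belongs to a
bad edge. In an even tile, let $g=w^2Y_u/(2n)$ on the terminal and column of
$u$. On the pieces of an edge that is not bad, interpolate linearly in the
height between the values at its endpoints. Reverse the sign of $g$ in odd
tiles, and put $g=0$ on the background. Then $|g|\le w^2/2$. We claim that
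\begin{equation}\label{eq:g}
|g(x)-g(x')|\le4\|x-x'\|^2
\end{equation}
wherever $g$ is defined. Pieces are at distance at least one from the
background, so it suffices to consider two good pieces.

Suppose first that they lie in one tile and belong to a single edge that is not
bad, or to its endpoints. If their heights differ by $i/K$, then their values
differ by at most $i/K^2$, and their distance is at least $i/(2K)$. Two pieces
of one vertex in one tile have equal values.

In every remaining case the distance is at least $w/2$, which is enough for
\eqref{eq:g}.
\begin{itemize}
\item Pieces in different tiles, or of different vertices on the same side, have
boxes at least $w$ apart.
\item Vertices on opposite sides have heights $0$ and $1$.
\item Two different non-colliding edges have different lanes or disjoint routes.
\item Consider an edge and a vertex that is not one of its endpoints. Either the
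heights differ by at least $1/3$, or the edge piece has the same box as its
endpoint on the side of that vertex.
\end{itemize}

Set $\varphi=h^2g\circ\Xi$ and $\psi=-\varphi$ where $g\circ\Xi$ is defined. Set
$\varphi=\psi=-h^2w^2/2$ elsewhere. By \eqref{eq:g} and \eqref{eq:bilip},
\begin{equation}\label{eq:feasible}
\varphi(x)+\psi(y)\le\min(\|x-y\|^2,1)\quad\text{for all }x,y .
\end{equation}

\emph{Step 3: the dual value.} In $\int\varphi\,\rmd\alpha+\int\psi\,\rmd\beta$,
the contributions of the good non-terminal pieces cancel. The bad pieces have
total weight at most $2N/K$ per tile. By \eqref{eq:corr} and \eqref{eq:theta},
\begin{equation}\label{eq:first}
\int\varphi\,\rmd\alpha+\int\psi\,\rmd\beta
\ge\theta w^2\Big(\frac1{8n}-\frac2K\Big)\ge\theta Q^{-4}.
\end{equation}
The weights of the distinct sites sum to at most $L^2$. Each reference therefore
has mass at most $h^2\eta^2L^2$ outside the background. Since
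$|\varphi|,|\psi|\le h^2$, $\theta\ge\eta^2h^4/4$ and $h\le L^{-3}$,
\begin{equation}\label{eq:second}
\int\varphi^2\rmd\alpha+\int\psi^2\rmd\beta\le2h^6\eta^2L^2\le\theta L^{-3}.
\end{equation}
For $f,\rho\ge0$ and $|s|\le1/(2L)$, minimization over $f$ gives
\[
sf+\frac{(\sqrt f-\sqrt\rho)^2}{L}\ge\frac{s\rho}{1+Ls}\ge(s-2Ls^2)\rho .
\]
Apply this to the densities of $(\pi_1,\alpha)$ with $s=\varphi$, and to those
of $(\pi_2,\beta)$ with $s=\psi$. By \eqref{eq:feasible}--\eqref{eq:second}, the
left side of \eqref{eq:lower} is at least
$\theta(Q^{-4}-2L^{-2})\ge\theta Q^{-5}$. \qed
\end{pf}

Propositions~\ref{prop:refs}--\ref{prop:lower} together yield the main result.

\begin{thm}[Exponential lower bound for UOT]\label{thm:uot}
There is an absolute constant $C$ with the following property. Let $\kappa\ge1$,
$d\ge d_0(\kappa)$ and $\varepsilon=d^{-C\kappa}$. Let $D$ be admissible and
$\gamma\ge d^{-\kappa}$. Each of the following tasks requires $q>2^{d/300}$ if
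it must succeed with probability at least $2/3$ on every pair in
$\calT(d^{-\kappa})$.
\begin{enumerate}
\item[(i)] Using $q$ queries, output a number $\widehat J$ with
\[
d^{-\kappa}J^*-\varepsilon\le\widehat J\le d^\kappa J^*+\varepsilon .
\]
\item[(ii)] Set up a $q$-query sampler whose output law is $\pi/|\pi|$ for some
plan $\pi$ with $J(\pi)\le d^\kappa J^*+\varepsilon$.
\end{enumerate}
\end{thm}

\begin{pf}
Choose $C$ so that $\varepsilon\le\theta Q^{-10}$. We have
$J^*\le W_2^2(\alpha,\beta)$ and $\gamma\ge1/Q\ge1/L$. By
Propositions~\ref{prop:upper} and~\ref{prop:lower}, with high probability,
\begin{equation}\label{eq:gap}
J^*\le\theta Q^{-11}\ \text{ if }b=1,\qquad
J^*\ge\theta Q^{-5}\ \text{ if }b=0 .
\end{equation}

A successful estimate in (i) is then at most $2\theta Q^{-10}$ if $b=1$, and at
least $\theta Q^{-6}/2$ if $b=0$. It identifies $b$ with probability at least
$2/3-o(1)$ in both cases. For $q\le2^{d/300}$ this contradicts
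Proposition~\ref{prop:refs}.

For (ii), Proposition~\ref{prop:upper} shows that a successful plan has
$J(\pi)\le2\theta Q^6$. Hence
\[
\Hel^2(\pi_1,\alpha)+\Hel^2(\pi_2,\beta)\le2\theta Q^7 .
\]
In particular, $1/2\le|\pi|\le2$. Let $\mu$ be the mean of $\min(\|x-y\|^2,1)$
under $\pi/|\pi|$. If $b=1$, then $\mu\le2J(\pi)\le4\theta Q^{-10}$. If $b=0$,
then \eqref{eq:lower} gives
\[
\mu\ge\tfrac12\theta\big(Q^{-5}-2Q^7/L\big)\ge\theta Q^{-6}.
\]
By Hoeffding's inequality, $\lceil\theta^{-3}\rceil$ runs distinguish these two
cases with high probability. This number is polynomial in $d$. If
$q\le2^{d/300}$, the total number of queries is at most $2^{d/250}$, which again
contradicts Proposition~\ref{prop:refs}. \qed
\end{pf}

The discontinuity of the densities is not the cause of the difficulty.

\begin{cor}[Smooth references]\label{cor:smooth}
For a suitable absolute constant $C$, Theorem~\ref{thm:uot} also holds with
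$\calT(d^{-\kappa})$ replaced by the following class. The two references have
equal mass, at least $1-d^{-\kappa}$, and their densities $\rho$ relative to
$\calN$ are smooth and satisfy
\[
d^{-C\kappa}\le\rho\le1,\qquad
\|\nabla\log\rho\|,\ \|\nabla^2\log\rho\|\le d^{C\kappa}.
\]
A query may return derivatives of all orders.
\end{cor}

\begin{pf}
Convolve the indicators of $\widetilde S_\alpha$ and $\widetilde S_\beta$ with a
product of one-dimensional mollifiers of radius $\eta/\sqrt d$, and compose with
$\Xi$. Replace each resulting density $\rho$ by $\theta^2+(1-\theta^2)\rho$. The
masses remain equal and at least $1-5h$. The first two derivatives of the
mollified indicators and of $\Xi$ are bounded by absolute powers of $Q$, which
gives the stated bounds. Since $\eta<w/4$, Proposition~\ref{prop:refs} covers
derivative queries.

In Proposition~\ref{prop:upper}, add the same mollifier shift to both ends of
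every move. The displacements in the coordinates $\Xi$ are unchanged, so the
upper bounds persist.

In Proposition~\ref{prop:lower}, extend $g$ to the $\eta$-neighbourhoods of the
good pieces and of the background, keeping it constant on each. The distance
bounds $i/(2K)$ and $w/2$ still hold. Convolution leaves the integrals in
\eqref{eq:first} and \eqref{eq:second} unchanged, and the final mixing changes
them by $O(\theta^2)$. Thus \eqref{eq:lower} persists, and the proof of
Theorem~\ref{thm:uot} applies. \qed
\end{pf}

For $W_2^2$, the exponent in Theorem~\ref{thm:uot}(i) is optimal up to a factor
$O_\kappa(\log d)$. Indeed, one can discard the Gaussian tails and round to a
grid of inverse-polynomial mesh. This leaves $\exp(O_\kappa(d\log d))$ cells,
whose masses can be estimated by sampling.

\section{Query Lower Bound for UDC}\label{section:udc}

We now transfer Theorem~\ref{thm:uot} to the control problem \eqref{eq:udc}.
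Assume that $A$ and the reachability Gramian
\[
\calG=\sum_{k=0}^{T-2}A^kBB^\top(A^\top)^k
\]
are invertible. Introduce the coordinates
\begin{equation}\label{eq:coords}
x=\calG^{-1/2}A^{T-1}x_1,\qquad y=\calG^{-1/2}x_T .
\end{equation}
Let $\alpha_0$ and $\beta_0$ be the Gaussian laws of $x_1$ and $x_T$ under which
$x$ and $y$ are standard Gaussian. For $A=B=I$ and $T=2$, both equal $\calN$.

\subsection{Reduction to the static problem}

\begin{prop}[Equality of values]\label{prop:reduction}
In the coordinates \eqref{eq:coords}, the optimal value of \eqref{eq:udc} equals
$J^*$ for $D=D_{\mathrm{KL}}$. The endpoint plan $\pi$ of any controller, with
or without memory, has $J(\pi)$ at most the cost of that controller.
\end{prop}

\begin{pf}
The least input energy that steers $x_1$ to $x_T$ is $\|x-y\|^2$. The KL
divergence is invariant under invertible linear maps. This proves the second
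claim and one inequality between the values.

Conversely, given a plan, join each pair of endpoints by its minimum-energy
trajectory. Let $U_k$ be the conditional law of $u_k$ given $x_k$. By induction
on $k$, these feedback laws reproduce the joint measure of $(x_k,u_k)$. Their
cost is therefore $J(\pi)$. \qed
\end{pf}

\subsection{Lower bound for values and controllers}

A \emph{$q$-query controller} is a $q$-query sampler that outputs the initial
state and the inputs of one trajectory. It represents a solution of
\eqref{eq:udc} up to the choice of total mass.

\begin{thm}[Exponential lower bound for UDC]\label{thm:udc}
Let $\kappa$, $d$, $\varepsilon$ and $\gamma$ be as in Theorem~\ref{thm:uot},
and let $A$ and $\calG$ be invertible. Consider sets $S_\alpha,S_\beta$, given by
membership queries, with
\[
\alpha_0(S_\alpha)=\beta_0(S_\beta)\ge1-d^{-\kappa}.
\]
Let $J^*$ be the value of \eqref{eq:udc} for the references
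$\alpha_0|_{S_\alpha}$ and $\beta_0|_{S_\beta}$. Each of the following tasks
requires $q>2^{d/300}$ if it must succeed with probability at least $2/3$ for
all such sets.
\begin{enumerate}
\item[(i)] Estimate $J^*$ as in Theorem~\ref{thm:uot}(i) with $q$ queries.
\item[(ii)] Set up a $q$-query controller that represents a solution of cost at
most $d^\kappa J^*+\varepsilon$.
\item[(iii)] Assuming also $\gamma\le d^\kappa$, use $q$ queries to estimate
within $\varepsilon$ the value of \eqref{eq:udc} with the Gaussian references
$\alpha_0,\beta_0$ and the constraints $x_1\in S_\alpha$, $x_T\in S_\beta$.
\end{enumerate}
\end{thm}

\begin{pf}
Parts (i) and (ii) follow from Proposition~\ref{prop:reduction} and
Theorem~\ref{thm:uot}. For (iii), a measure $\pi_1$ carried by $S_\alpha$
satisfies
\[
\KL{\pi_1}{\alpha_0}=\KL{\pi_1}{\alpha_0|_{S_\alpha}}+1-\alpha_0(S_\alpha).
\]
The same identity holds at time $T$. The constrained value is therefore
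$J^*+2\gamma(1-\alpha_0(S_\alpha))$.

With polynomially many random queries, the second term can be estimated within
$\varepsilon$ with high probability. This gives $J^*$ within $2\varepsilon$,
which separates the two cases in \eqref{eq:gap}. For $q\le2^{d/300}$ this
contradicts Proposition~\ref{prop:refs}. \qed
\end{pf}

\section{Conclusion}

No algorithm can solve UOT or UDC to accuracy $\varepsilon$ with
$\mathrm{poly}(d,1/\varepsilon)$ density queries for all slightly truncated
Gaussian references. For UOT, this remains true with any admissible divergence,
with smooth densities, and with a polynomial approximation factor. A
polynomial-time extension of the Gaussian convex formulations must therefore use
more than closeness to a Gaussian and access to the densities.

The result is asymptotic, and the constants $C$ and $d_0$ are very large, so we
give no numerical example. It concerns black-box references, and the
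construction modifies both of them. It does not cover log-concave references,
explicitly given Gaussian mixtures, or densities bounded above and below by
constant multiples of a Gaussian. Whether the bound persists when one reference
is exactly Gaussian is left open.

\end{document}
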